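\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\1}{\mathbf{I}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\kM}{\mathfrak{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\unif}{\mathrm{unif}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Regression on a Brownian path read at a few times:\\ minimax rates and optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
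\noindent
We study the regression of a real outcome on a Brownian path when the regression function is a sum of $L$ Wiener chaoses with kernels of known Hölder smoothness $s_0$ and the errors are Gaussian. Bertin and Klutchnikoff showed that $n$ complete paths give the minimax rate $n^{-s_0/(2s_0+L)}$. We suppose that each training path can be read only $k$ times, and that each time may be chosen in view of the outcome, the previous readings and the previous subjects. Uniformly consistent estimation is impossible if $k<L$. If $L\le k\le 2L$ and the readings are exact, the best rate over all such designs is $n^{-s_0/(2s_0+4L-k)}$, so that each further reading removes one dimension. With independent uniform times, each further reading gains only a power of $\log n$. In both settings we find the minimax risk up to constants, uniformly in $k\ge L$ and in the standard deviation $\tau\in[0,1]$ of a Gaussian measurement error. The complete-path rate is attainable if and only if $k$ is at least of order $n^{1/(2s_0+L)}+\tau^2n^{2/(2s_0+L)}$.
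\end{abstract}

\section{Introduction}

Nonparametric regression on a random curve usually comes with logarithmic rates of convergence. Faster rates are possible when the law of the curve is known and regularity is imposed on a chaos expansion. This idea is due to \citet{CT} and \citet{CKM} for Poisson covariates. \Citet{BK} developed it for the model
\begin{equation}\label{eq:model}
Y=m(W)+\varepsilon,\qquad m(W)=a+\sum_{\ell=1}^L\frac1{\ell!}I_\ell(f_\ell),
\end{equation}
where $W$ is a standard Brownian motion on $[0,1]$ and $I_\ell$ is the multiple Wiener--Itô integral. When all the kernels $f_\ell$ have Hölder smoothness $s_0$, their minimax rate from $n$ copies of $(Y,W)$ is $n^{-s_0/(2s_0+L)}$.

This rate cannot be improved, but it is obtained under a strong assumption on the data. The estimator is built from stochastic integrals, so every path must be known exactly and at all times. The present paper determines how far this assumption can be weakened. We allow only $k$ readings of each training path, possibly with measurement error, and we let the statistician decide when to take them.

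Discretely observed curves have a large literature. \Citet{CY} found the transition between sparse and dense sampling for the mean function. For functional linear regression we refer to \citet{ZYZ}, \citet{Sph} and \citet{YY}; the last paper establishes minimax rates from sparse to dense designs. \Citet{YM} proposed estimators for the quadratic model. The very special case of our results with $L=1$, uniform times and a fixed positive noise level belongs to this line of work. To our knowledge, that work gives neither minimax rates for chaoses of higher order nor lower bounds over adaptively chosen times. Adaptive choice has been studied for linear regression in finite dimension, where \citet{CSS} and \citet{HK} bound the cost of seeing only a few coordinates of each example. Our estimator borrows their device of replacing unseen quantities by independent unbiased estimates.

For exact readings and Gaussian $\varepsilon$, we prove that the smallest risk attainable by any sequential design and any estimator is of order
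\begin{equation}\label{eq:stairs}
\begin{cases}
1&\text{if }k<L,\\[2pt]
n^{-s_0/(2s_0+4L-k)}&\text{if }L\le k\le 2L,\\[2pt]
(nk^L)^{-s_0/(2s_0+2L)}+n^{-s_0/(2s_0+L)}&\text{if }k\ge 2L.
\end{cases}
\end{equation}
Thus a polynomial rate survives with only $L$ readings per path. The effective dimension is then $3L$. It drops by one with each further reading until it reaches $2L$, and no bounded number of readings lowers it any more. The rate is attained by a design that places readings in close pairs at random locations and never looks at the data. Independent uniform times, the usual assumption for sparse curves, behave differently: for fixed $k\ge L$ the dimension stays at $3L$, and the sample size is in effect multiplied by $(\log n)^{\min(k-L,L)}$. Theorem~\ref{thm:main} contains these statements. It also allows a different smoothness for each kernel and any measurement noise level in $[0,1]$.

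Most of the work lies in the lower bound, because the unread part of a path is not an independent noise. For instance, if $m=Z_1Z_2Z_3$ is a product of orthonormal Wiener integrals, then $\e(Y\mid Z_1)=0$ but $\e(Y^2\mid Z_1)$ depends on $Z_1$. Higher conditional moments can therefore reveal features of $m$ that the conditional mean does not, and a design may aim at them. We split the powers of $m$ into terms supported on clustered times and terms supported on spread times. The former are few enough to be matched over a large family of hypotheses, by the pigeonhole principle. The latter are hard to see under every design. What remains is nearly a linear model. Following \citet{YB}, we bound its information by the redundancy of a code, which we build with the online gradient method of \citet{Zin}.

Section~\ref{sec:2} defines the classes and the designs. The estimator is described in Section~\ref{sec:3}, the results are stated in Section~\ref{sec:4}, and Section~\ref{sec:5} contains the proofs.

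\section{Statistical framework}\label{sec:2}

\subsection{Model}

We consider~\eqref{eq:model}, where $\varepsilon$ is centered, independent of $W$, and has variance $\sigma^2\in(0,\infty)$. Write $\Delta_\ell=[0,1]^\ell$, let $\|\cdot\|$ be the $L^2$ norm of a deterministic function, and let $|\cdot|$ be the Euclidean norm. The following classes are those of \citet{BK}.

\begin{definition}
Let $s_\ell,\Lambda_\ell>0$ and let $r$ be the largest integer strictly below $s_\ell$. The ball $\cH_\ell(s_\ell,\Lambda_\ell)$ consists of the symmetric, $r$ times differentiable functions $f$ on $\Delta_\ell$ such that
\[
\sum_{\alpha_1+\dots+\alpha_\ell=r}|D^\alpha f(x)-D^\alpha f(y)|\le\Lambda_\ell|x-y|^{s_\ell-r},\qquad x,y\in\Delta_\ell.
\]
For $s,\Lambda\in(0,\infty)^L$ and $M>0$, the class $\kM=\kM(s,\Lambda,L,M)$ consists of the mappings $m$ in~\eqref{eq:model} with $a\in\R$, $f_\ell\in\cH_\ell(s_\ell,\Lambda_\ell)$ and $\|f_\ell\|^2\le M^2\ell!$ for $1\le\ell\le L$.
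\end{definition}

\subsection{Designs and minimax framework}

Fix $k\ge1$ and $\tau\in[0,1]$. For one subject we observe $Y$ and the \emph{readings}
\[
X_u=W(T_u)+\tau\xi_u,\qquad u=1,\dots,k,
\]
where the $\xi_u$ are independent standard normal variables, independent of $(W,\varepsilon)$.

\begin{definition}
A \emph{reading rule} specifies each $T_u\in[0,1]$ as a measurable function of $(\Xi,Y,X_1,\dots,X_{u-1})$, where $\Xi$ is an independent random seed. The times need not increase. The \emph{record} of the subject is $O=(\Xi,Y,X_1,\dots,X_k)$.

A \emph{sequential design} examines $n$ independent subjects in turn, and chooses the rule for subject $i$ as a measurable function of $O_1,\dots,O_{i-1}$. In the \emph{uniform design}, all $nk$ times are drawn from the seeds, independently and uniformly on $[0,1]$.
\end{definition}

An estimator $\tilde m$ is a function of $O_1,\dots,O_n$. We keep the risk of \citet{BK},
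\[
R_p(\tilde m,m)=\big(\e|\tilde m(W)-m(W)|^p\big)^{1/p},\qquad 2\le p<\infty,
\]
in which $W$ is a new, complete path. Set
\[
\Phi^\seq_{n,k,\tau}=\inf_{\text{designs}}\ \inf_{\tilde m}\ \sup_{m\in\kM}R_p(\tilde m,m),
\]
where the first infimum runs over all sequential designs. We define $\Phi^\unif_{n,k,\tau}$ in the same way with the uniform design imposed. Designs and estimators may depend on $\tau$, $p$ and the parameters of $\kM$.

The letters $c$ and $C$ denote positive constants that may depend on $s,\Lambda,L,M,p,\sigma$ and on auxiliary exponents fixed in the proofs, but not on $n$, $k$, $\tau$ or the design. The symbol $\asymp$ means equality up to such constants.

\section{Estimator construction}\label{sec:3}

\subsection{Classical properties of the chaos}

The following facts can be found in \citet{Jan}. The integral $I_\ell(f)$ depends only on the symmetrization of $f$. Integrals of different orders are orthogonal, and $\e I_\ell(f)I_\ell(g)=\ell!\langle f,g\rangle$ when $f$ is symmetric. By hypercontractivity, a sum $G$ of chaoses of order at most $d$ satisfies
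\begin{equation}\label{eq:hyper}
\|G\|_q\le(q-1)^{d/2}\|G\|_2,\qquad q\ge2,
\end{equation}
where $\|G\|_q=(\e|G|^q)^{1/q}$. Inequality~\eqref{eq:hyper} also holds for polynomials of degree at most $d$ in independent uniform signs \citep[Theorem~9.21]{OD}. Finally, Wick's formula reads
\begin{equation}\label{eq:wick}
I_\ell(e_1\otimes\dots\otimes e_\ell)=\sum_{\mathcal P}(-1)^{\#\mathcal P}\prod_{\{b,b'\}\in\mathcal P}\langle e_b,e_{b'}\rangle\prod_{b\text{ unpaired}}I_1(e_b),
\end{equation}
where $\mathcal P$ runs over the families of disjoint pairs in $\{1,\dots,\ell\}$. The right side is affine in each $I_1(e_b)$.

\subsection{Substitutes for a Wiener integral}\label{sec:subs}

Let $K$ be a smooth function with compact support in $(0,1)$ such that $\int K=1$ and $\int t^rK(t)\,\D t=0$ for the integers $1\le r<\max_\ell s_\ell$. For $h\in(0,1/2]$ and $x\in[0,1]$ we use the one-sided kernels of \citet{BK}:
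\[
e_x(t)=\frac1hK\Big(\frac{t-x}h\Big)\ \text{ if }x\le\tfrac12,\qquad
e_x(t)=\frac1hK\Big(\frac{x-t}h\Big)\ \text{ if }x>\tfrac12.
\]
The support of $e_x$ lies in an interval $E_x\subset[0,1]$ of length $h$ with endpoint $x$. We define three substitutes $U(x)$ for $I_1(e_x)$. In each case the times do not depend on $x$.

\paragraph{One reading.} Take $T$ uniform on $[0,1]$ and set $U(x)=-e_x'(T)X$.

\paragraph{Close pairs.} For $u=1,\dots,\nu$, independently, take $T_u$ uniform on $[0,1]$ and $T_u'$ uniform on $[T_u-h,T_u+h]$ modulo $1$. With $X_u$ and $X_u'$ the corresponding readings, set
\[
U(x)=-\frac2\nu\sum_{u=1}^\nu e_x'(T_u)\1_{\{T_u'\in E_x\}}(X_u-X_u').
\]

\paragraph{Uniform times.} Take $T_1,\dots,T_\nu,T_1',\dots,T_\nu'$ independent and uniform, where $2\nu\le k$. Put $\bar h=h+\tau^2$ and $\varrho=(\bar h+1/k)/4\le1/2$. Let $z$ be the number that makes
\[
\pi(t)=\frac{\1_{\{|t-x|\le \varrho\}}}{z\,(|t-x|+\bar h)}
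\]
a probability density on $[0,1]$, and set
\[
U(x)=-\frac1{\nu^2}\sum_{u,u'=1}^\nu e_x'(T_u)\pi(T_{u'}')(X_u-X_{u'}').
\]

\subsection{A family of estimators}\label{sec:est}

Let $k\ge L$ and fix bandwidths $h_1,\dots,h_L$. For a subject used to estimate $f_\ell$, put $h=h_\ell$ and form $\ell$ groups of readings with independent times.
\begin{itemize}
\item If $k<2\ell$, take $k-\ell$ groups of two readings ($\nu=1$) and $2\ell-k$ groups of one reading.
\item If $k\ge2\ell$, take $\ell$ groups of $2\nu$ readings, where $\nu$ is the integer part of $k/(2\ell)$.
\end{itemize}
In both cases $\nu\ge k/(4\ell)$. The groups with more than one reading use close pairs in what we call the \emph{paired design}, and uniform times in the uniform design. Let $U_b$ be the substitute computed from group $b$. For $x\in\Delta_\ell$, define $\widehat I(x)$ by the right side of~\eqref{eq:wick}, with $e_b=e_{x_b}$ and with $I_1(e_b)$ replaced by $U_b(x_b)$. A block of subjects numbered $0,\dots,n'$ gives the estimator
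\[
\hat f_\ell(x)=\frac1{n'}\sum_{i=1}^{n'}(Y_i-Y_0)\widehat I_i(x).
\]

To control the $p$th moment we use medians of means \citep{NY}. Fix an integer $P>p/2$ and form $(L+1)(2P-1)$ disjoint blocks of equal size $n'+1\asymp n$. Assign $2P-1$ blocks to each $\ell\in\{0,\dots,L\}$. Let $\tilde a$ be the median of the block averages of $Y$ for $\ell=0$. For $\ell\ge1$, let $\tilde f_\ell(x)$ be the median of the block estimators $\hat f_\ell(x)$. The final estimator is
\[
\hat m=\tilde a+\sum_{\ell=1}^L\frac1{\ell!}I_\ell(\tilde f_\ell).
\]

\section{Main results}\label{sec:4}

\subsection{Result for fewer than $L$ readings}

\begin{theorem}\label{thm:few}
Assume that $\varepsilon$ is Gaussian and $k<L$. There is a nonzero $m$ with $\pm m\in\kM$ such that, for every $n$, every $\tau\in[0,1]$ and every sequential design, the data have the same law under $m$ and under $-m$. In particular $\Phi^\seq_{n,k,\tau}\ge c$.
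\end{theorem}

\subsection{Results for at least $L$ readings}

For $h\in(0,1]$ set
\[
\lambda^\seq(h)=\frac1{h+\tau^2},\qquad
\lambda^\unif(h)=k\log\Big(1+\frac1{k(h+\tau^2)}\Big).
\]
For $\bullet\in\{\seq,\unif\}$ and $\ell\le k$ define
\begin{equation}\label{eq:theta}
\theta^\bullet_\ell(h)=
\begin{cases}
h^{2\ell}\,\lambda^\bullet(h)^{k-\ell}&\text{if }k<2\ell,\\[2pt]
\min\{1,kh^2\lambda^\bullet(h)\}^\ell&\text{if }k\ge2\ell.
\end{cases}
\end{equation}
As the proofs show, $n\theta^\bullet_\ell(h)$ plays the role of the number of complete paths for estimating $f_\ell$ at scale $h$.

We have $1/3\le\lambda^\unif\le\lambda^\seq\le1/h$. Moreover $\lambda^\bullet(h)$ is nonincreasing and $h\lambda^\bullet(h)$ is nondecreasing. Hence $\theta^\bullet_\ell$ is nondecreasing, $h^{-2\ell}\theta^\bullet_\ell(h)$ is nonincreasing, and $3^{-\ell}h^{2\ell}\le\theta^\bullet_\ell(h)\le1$. For $n$ larger than a constant there is thus a unique $h^\bullet_\ell\in(0,1/2]$ that solves
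\begin{equation}\label{eq:balance}
n\,h^{2s_\ell+\ell}\,\theta^\bullet_\ell(h)=1,
\end{equation}
and it satisfies
\begin{equation}\label{eq:range}
n^{-1/(2s_\ell+\ell)}\le h^\bullet_\ell\le Cn^{-1/(2s_\ell+3\ell)}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume that $\varepsilon$ is Gaussian. There are positive constants $c,C,n_0$, depending only on $s,\Lambda,L,M,p,\sigma$, such that for all $n\ge n_0$, $k\ge L$, $\tau\in[0,1]$ and $\bullet\in\{\seq,\unif\}$,
\[
c\max_{1\le\ell\le L}(h^\bullet_\ell)^{s_\ell}\le\Phi^\bullet_{n,k,\tau}\le C\max_{1\le\ell\le L}(h^\bullet_\ell)^{s_\ell}.
\]
The upper bound is attained by $\hat m$ with bandwidths $h_\ell^\bullet$, under the paired design if $\bullet=\seq$ and under the uniform design if $\bullet=\unif$. It holds for every centered $\varepsilon$ of variance $\sigma^2$.
\end{theorem}

The paired design does not use the data. Choosing the times adaptively can therefore improve on it only by a constant factor. The rates become explicit when the kernels share one smoothness.

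\begin{corollary}\label{cor}
Assume that $\varepsilon$ is Gaussian, $s_1=\dots=s_L=s_0$, $k\ge L$ and $n\ge n_0$.
\begin{enumerate}
\item The risk $\Phi^\seq_{n,k,0}$ is of the order given in~\eqref{eq:stairs}.
\item For fixed $k$, with constants that may depend on $k$,
\[
\Phi^\unif_{n,k,0}\asymp\big(n(\log n)^{\min(k-L,L)}\big)^{-s_0/(2s_0+3L)}.
\]
\item $\Phi^\seq_{n,k,1}\asymp\Phi^\unif_{n,k,1}\asymp(nk^L)^{-s_0/(2s_0+3L)}+n^{-s_0/(2s_0+L)}$.
\item For sequences $k_n\ge L$ and $\tau_n\in[0,1]$, and for either value of $\bullet$, we have $\Phi^\bullet_{n,k_n,\tau_n}=O(n^{-s_0/(2s_0+L)})$ if and only if
\[
\liminf_{n\to\infty}\frac{k_n}{n^{1/(2s_0+L)}+\tau_n^2\,n^{2/(2s_0+L)}}>0.
\]
\end{enumerate}
\end{corollary}

As an example, take $L=2$, Lipschitz kernels and exact readings. One reading per path does not give uniform consistency. Two, three and four well placed readings give $n^{-1/8}$, $n^{-1/7}$ and $n^{-1/6}$, and any larger fixed number still gives $n^{-1/6}$. The complete-path rate $n^{-1/4}$ requires of order $n^{1/4}$ readings per path. With two, three and four uniform times the rates are $n^{-1/8}$, $(n\log n)^{-1/8}$ and $(n\log^2n)^{-1/8}$. By part~3, the benefit of choosing the times disappears when $\tau=1$.

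\begin{remark}
The bandwidths, and the spacing of the pairs, depend on $s$ and $\tau$. We do not address adaptation to these parameters. Nor do we derive rates for the infinite chaos classes of \citet{BK}. Those classes contain a small multiple of the example of Theorem~\ref{thm:few} of order $k+1$, so with Gaussian $\varepsilon$ no fixed $k$ permits uniformly consistent estimation over them.
\end{remark}

\section{Proofs}\label{sec:5}

We begin with notation and four lemmas, which are proved after the main results.

\begin{lemma}\label{lem:subs}
Each substitute of Section~\ref{sec:subs} satisfies $\e(U(x)\mid W)=I_1(e_x)$. With one reading, $h\,\e U(x)^2\le Ch^{-2}$. With $2\nu$ readings, where $k/(4L)\le\nu\le k/2$,
\[
h\,\e U(x)^2\le C\Big(1+\frac1{kh^2\lambda(h)}\Big).
\]
Here $\lambda=\lambda^\seq$ for close pairs and $\lambda=\lambda^\unif$ for uniform times.
\end{lemma}

The other lemmas serve the lower bounds, for which we divide $Y$ by $\sigma$ and assume $\sigma=1$. Let $\p_0$ and $\e_0$ refer to one subject with $m=0$. Under $\p_0$ the variable $Y$ is standard normal and independent of $W$. Whatever $m$ is, the record is the same function of $(\Xi,Y,W,\xi)$. Its law under $m$ therefore has the following density with respect to its law under $\p_0$:
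\begin{equation}\label{eq:LR}
\e_0\big[\exp\big(Ym(W)-m(W)^2/2\big)\mid O\big].
\end{equation}

Let $N\ge1$ be an integer and $h=1/N$. For $1\le j\le N$ define the \emph{cell} $A_j=((j-1)h,jh)$. Fix a smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$ and $\int\psi^2=1$, and put
\[
\psi_j(t)=\sqrt N\,\psi(Nt-j+1),\qquad \Psi_j(t)=\int_0^t\psi_j,\qquad Z_j=I_1(\psi_j).
\]
The vector $Z=(Z_j)$ is standard normal and $\e Z_jW(t)=\Psi_j(t)$. The function $\Psi_j$ vanishes outside $A_j$, and $\Psi_j^2\le h$. For $S\subset\{1,\dots,N\}$ let $Z_S=\prod_{j\in S}Z_j$.

Let $H_d$ be the Hermite polynomials, defined by $e^{yx-x^2/2}=\sum_dH_d(y)x^d/d!$. For a multi-index $\alpha$ put $\mathbf H_\alpha=\prod_jH_{\alpha_j}(Z_j)/\sqrt{\alpha_j!}$, $|\alpha|=\sum_j\alpha_j$ and $S(\alpha)=\{j:\alpha_j>0\}$. The $\mathbf H_\alpha$ are orthonormal.

For deterministic times, let $Q$ be the covariance matrix of $\e(Z\mid X_1,\dots,X_k)$, and let $Q^0$ be the same matrix for $\tau=0$. For random times, $Q$ and $Q^0$ denote these functions evaluated at $(T_1,\dots,T_k)$. Let $g_u$ be the distance from $T_u$ to $\{0\}\cup\{T_{u'}:u'\ne u\}$.

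\begin{lemma}\label{lem:Q}
The following statements hold under $\p_0$.
\begin{enumerate}
\item[(i)] For every rule, the law of $Z$ given $O$ is $\mathcal N(\mu,\mathrm{Id}-Q)$, where $|\mu_j|\le Q_{jj}^{1/2}|\zeta|$. Here $\zeta$ is a random vector in $\R^k$ whose coordinates have absolute moments bounded by those of $\mathcal N(0,1)$. Moreover
\[
|\e_0(\mathbf H_\alpha\mid O)|\le C_{|\alpha|}(1+|\zeta|)^{|\alpha|}\prod_{j\in S(\alpha)}Q_{jj}^{1/2}.
\]
\item[(ii)] For all times, $Q_{jj}\le1$ and $Q_{jj}\le4h\sum_{u:\,T_u\in A_j}(g_u+h+\tau^2)^{-1}$.
\item[(iii)] For deterministic times, every set $S$ and every polynomial $G=\sum_\alpha c_\alpha\mathbf H_\alpha$,
\[
\|\e_0(Z_S\mid O)\|_2^2\le(\#S)!\prod_{j\in S}Q_{jj},\qquad
\|\e_0(G\mid O)\|_2^2\le\sum_\alpha c_\alpha^2\prod_j(2Q^0_{jj})^{\alpha_j}.
\]
\end{enumerate}
\end{lemma}

Now fix $\ell\le L$, an integer $R\ge\ell$ and $\eta\in(0,1)$, and assume that $N=2\ell N_0$ with $N_0$ an integer. For $S=\{j_1<\dots<j_r\}$ put $j_0=0$ and
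\[
v_i=j_i-j_{i-1},\qquad V(S)=v_1\cdots v_r,\qquad V(\emptyset)=1.
\]
Let $\cJ_b=\{(2b-1)N_0+1,\dots,2bN_0\}$ for $1\le b\le\ell$. Let $\cS$ be the family of sets made of exactly one element of each $\cJ_b$. It has $D=N_0^\ell$ members, and $v_i\ge N_0$ for each of them.

\begin{definition}
A polynomial $G=\sum_{|\alpha|\le R}c_\alpha\mathbf H_\alpha$ is \emph{flat} if $c_\alpha^2\le h^{\#S(\alpha)}$ for all $\alpha$. It is \emph{spread} if $c_\alpha=0$ whenever $V(S(\alpha))<N^{\ell-\eta}$.
\end{definition}

At most $2^R$ of these multi-indices have a given support, so a flat polynomial satisfies $\|G\|_2\le C$. Since $V(S)\le N^{\#S}$, every support occurring in a spread polynomial has at least $\ell$ elements.

\begin{lemma}\label{lem:info}
Let $k\ge\ell$ and let $G$ be flat and spread. For every rule, with $\theta=\theta^\seq_\ell(h)$, we have almost surely
\begin{align}
\sum_{S\in\cS}\e_0\big[\e_0(Z_S\mid O)^2\bigm|Y\big]&\le CN^\ell\theta,\label{eq:infoa}\\
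\e_0\big[\e_0(G\mid O)^2\bigm|Y\big]&\le CN^{3\eta}\theta.\label{eq:infob}
\end{align}
For independent uniform times the same bounds hold with $\theta=\theta_\ell^\unif(h)$.
\end{lemma}

For $\omega\in\{-1,1\}^\cS$ put $\Pi_\omega=D^{-1/2}\sum_{S\in\cS}\omega_SZ_S$.

\begin{lemma}\label{lem:pack}
Fix $A>0$ and an integer $J\ge2$, and take $R=J\ell$. For $N$ large enough there are a set $\Omega\subset\{-1,1\}^\cS$ and polynomials $F_2,\dots,F_J$ in $Z$, of degree at most $R$ and with $\|F_d\|_2\le C$, that have the following properties.
\begin{enumerate}
\item[(i)] $\log\#\Omega\ge D/10$, and $\|\Pi_\omega-\Pi_{\omega'}\|_2\ge1$ for distinct $\omega,\omega'\in\Omega$.
\item[(ii)] For every $\omega\in\Omega$ and $2\le d\le J$ there is a flat and spread polynomial $G_{d,\omega}$ with
\[
\|\Pi_\omega^d-F_d-N^\eta G_{d,\omega}\|_2\le N^{-A}.
\]
\end{enumerate}
\end{lemma}

The point of this lemma is that the $F_d$ do not depend on $\omega$.

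\subsection{Proof of Theorem~\ref{thm:few}}

Take $N=L$ and $m=\delta Z_1\cdots Z_L$. This is a chaos of order $L$ with a smooth kernel, so $\pm m\in\kM$ for a small constant $\delta>0$. Since $k<L$, every record leaves some cell $A_j$ unread. By Lemma~\ref{lem:Q} we have $Q_{jj}=0$ for this cell, so $\mu_j$ and the $j$th row of $Q$ vanish. Under $\p_0$ and given $O$, the variable $Z_j$ is thus standard normal and independent of the other coordinates. The conditional law of $m(W)$ is then symmetric, and~\eqref{eq:LR} is the same for $m$ and $-m$. This holds for every rule, hence for the whole sample by induction on the subjects. The triangle inequality now gives $R_2(\tilde m,m)+R_2(\tilde m,-m)\ge2\delta$.

\subsection{Proof of Theorem~\ref{thm:main}}

We fix $\bullet$ and omit it from the notation.

\subsubsection{Proof of the upper bound}

Fix $\ell\ge1$ and $x\in\Delta_\ell$, and put $h=h_\ell$.

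\paragraph{Bias.} Given $(W,\varepsilon)$, the variables $U_1(x_1),\dots,U_\ell(x_\ell)$ are independent. Lemma~\ref{lem:subs} and~\eqref{eq:wick} give
\[
\e(\widehat I(x)\mid W,\varepsilon)=I_\ell(e_{x_1}\otimes\dots\otimes e_{x_\ell}).
\]
Given $Y_0$, the terms of $\hat f_\ell(x)$ are therefore independent with mean $\langle f_\ell,e_{x_1}\otimes\dots\otimes e_{x_\ell}\rangle$. By Taylor's formula and the moment conditions on $K$, this mean is within $Ch^{s_\ell}$ of $f_\ell(x)$.

\paragraph{Variance.} Given the times, $U_b(x_b)$ is a centered Gaussian variable. Its conditional variance depends only on the times of group $b$, and the groups of times are independent. By~\eqref{eq:hyper} we have $\|m(W)-a\|_4\le C$, and the errors $\varepsilon_i$ are independent of the readings. Hölder's inequality, applied conditionally on the times of subject $1$, thus yields for every $B\subset\{1,\dots,\ell\}$
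\[
\e\Big[(Y_1-Y_0)^2\prod_{b\in B}U_b(x_b)^2\Big]\le C\prod_{b\in B}\e U_b(x_b)^2.
\]
We also have $|\langle e_{x_b},e_{x_{b'}}\rangle|\le C/h$. Hence, by Lemma~\ref{lem:subs},
\[
\e\big[(Y_1-Y_0)^2\widehat I_1(x)^2\big]\le Ch^{-\ell}\prod_{b=1}^\ell\big(1+h\,\e U_b(x_b)^2\big)\le\frac C{h^\ell\theta_\ell(h)}.
\]
The last step is immediate for $k\ge2\ell$. For $k<2\ell$ the product is at most $Ch^{-2(2\ell-k)}(h^2\lambda)^{-(k-\ell)}$, which equals $C/\theta_\ell(h)$.

\paragraph{Conclusion.} By~\eqref{eq:balance}, each block estimator satisfies $\e(\hat f_\ell(x)-f_\ell(x))^2\le Ch^{2s_\ell}$. If the median has an error larger than $yh^{s_\ell}$, so do $P$ of the independent block estimators. This has probability at most $Cy^{-2P}$. Since $2P>p$, we get $\e|\tilde f_\ell(x)-f_\ell(x)|^p\le Ch^{ps_\ell}$, and Jensen's inequality gives $\e\|\tilde f_\ell-f_\ell\|^p\le Ch^{ps_\ell}$. In the same way $\e|\tilde a-a|^p\le Cn^{-p/2}$. We apply~\eqref{eq:hyper} and the isometry to the new path, conditionally on the data, and obtain
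\[
R_p(\hat m,m)\le Cn^{-1/2}+C\sum_{\ell=1}^Lh_\ell^{s_\ell}.
\]
By~\eqref{eq:range} the first term is dominated by the second.

\subsubsection{Proof of the lower bound}

It suffices to take $p=2$, to fix $\ell\le L$ and to prove the bound $ch_\ell^{s_\ell}$. We fix an arbitrary sequential design if $\bullet=\seq$, and the uniform design otherwise.

\paragraph{The hypotheses.} Let $N$ be the smallest multiple of $2\ell$ with $N\ge1/h_\ell$, and put $h=1/N$ and $\theta=\theta_\ell(h)$. Choose
\[
\eta=\min(1/2,s_\ell/5),\qquad A=2s_\ell+3\ell,
\]
and an integer $J\ge2$ with $s_\ell J\ge A$. By~\eqref{eq:range}, $N\to\infty$ as $n\to\infty$, uniformly in $k$ and $\tau$. For large $n$ we have
\begin{equation}\label{eq:calib}
h\ge h_\ell/2,\qquad nh^{2s_\ell}\theta\le N^\ell,\qquad N^{-A}\le C/n.
\end{equation}
Take $\Omega$ and $F_2,\dots,F_J$ from Lemma~\ref{lem:pack}, and set
\[
m_\omega=\delta\,\Pi_\omega,\qquad \delta=c_0h^{s_\ell}.
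\]
The constant $c_0\in(0,1]$ is chosen at the end, and the constants $C$ below do not depend on it.

We have $m_\omega=I_\ell(f_\omega)/\ell!$. Here $f_\omega$ is the sum of the functions $\delta D^{-1/2}\omega_S\,\psi_{j_1}\otimes\dots\otimes\psi_{j_\ell}$ over all $S\in\cS$ and all orderings $(j_1,\dots,j_\ell)$ of $S$. These are copies of one smooth bump, rescaled to disjoint cubes of side $h$ and multiplied by $\pm(2\ell)^{\ell/2}c_0h^{s_\ell}$. The derivatives of $f_\omega$ of order $r$ are thus bounded by $C_rc_0h^{s_\ell-r}$. Treating $|x-y|\le h$ and $|x-y|>h$ separately gives $f_\omega\in\cH_\ell(s_\ell,Cc_0)$. Also $\|f_\omega\|^2=\ell!\,\delta^2$. So $m_\omega\in\kM$ when $c_0$ is small.

By~\eqref{eq:calib}, $\delta$ is bounded by a constant times a negative power of $n$. Markov's inequality therefore gives the following implication:
\begin{equation}\label{eq:rare}
\|F\|_q\le C_q\delta\ \text{ for all }q\ge2\quad\Longrightarrow\quad\p_0(|F|>1/2)\le Cn^{-2}.
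\end{equation}
Put $\bar m_\omega=m_\omega\1_{\{|m_\omega|\le1\}}$ and let $\mathbb P_\omega$ be the law of $(O_1,\dots,O_n)$ under $\bar m_\omega$. By~\eqref{eq:hyper} and~\eqref{eq:rare}, it is within $C/n$ in total variation of the law under $m_\omega$.

\paragraph{Expansion of the likelihood of one record.} Fix one of the rules that the design may use. All norms refer to $\p_0$. Let $p_\omega$ be the density~\eqref{eq:LR} for $\bar m_\omega$, and let $\e_\omega$ be the corresponding expectation. With $\bar x=x\1_{\{|x|\le1\}}$ we have, for all real $x$ and $y$,
\begin{equation}\label{eq:taylor}
\Big|e^{y\bar x-\bar x^2/2}-\sum_{d=0}^J\frac{H_d(y)}{d!}x^d\Big|\le Ce^{2|y|}|x|^{J+1}.
\end{equation}
This follows from Taylor's formula if $|x|\le1$, and from a termwise bound otherwise. The same inequality with $J=0$ gives $\|p_\omega-1\|_q\le C_q\delta$.

Let $\widehat Z=(\e_0(Z_S\mid O))_{S\in\cS}$. For $\beta\in\R^\cS$ with $|\beta|\le\delta$, define
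\[
w(\beta)=Y\langle\beta,\widehat Z\rangle+\sum_{d=2}^J\frac{\delta^d}{d!}H_d(Y)\,\e_0(F_d\mid O).
\]
This is the conditional expectation, given $O$, of a centered polynomial in $(Y,Z)$ of bounded degree and of $L^2$ norm at most $C\delta$. Thus
\begin{equation}\label{eq:w}
\e_0w(\beta)=0,\qquad\|w(\beta)\|_q\le C_q\delta.
\end{equation}
Put $\beta_\omega=\delta D^{-1/2}\omega$, so that $|\beta_\omega|=\delta$. We apply~\eqref{eq:taylor} with $x=m_\omega(W)$ and $y=Y$, and condition on $O$. Lemma~\ref{lem:pack}(ii) and~\eqref{eq:infob} then give
\begin{equation}\label{eq:approx}
\|p_\omega-1-w(\beta_\omega)\|_2^2\le C\big(\delta^{2J+2}+N^{-2A}+\delta^4N^{5\eta}\theta\big)\le C\big(n^{-1}+\delta^2\theta\big).
\end{equation}

\paragraph{Approximating densities.} The function $1+w(\beta)$ need not be positive. Let $\chi(x)=\log(1+x)$ for $x\ge-1/2$, and extend $\chi$ to $x<-1/2$ by its tangent line at $-1/2$. Then $\chi$ is concave, $0<\chi'\le2$, and
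\[
0\le e^{\chi(x)}-1-x\le|x|\1_{\{x<-1/2\}}.
\]
By~\eqref{eq:rare}, \eqref{eq:w} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:norm}
1\le z(\beta):=\e_0e^{\chi(w(\beta))}\le1+C/n.
\end{equation}

Write $w=w(\beta_\omega)$ and $\tilde p=e^{\chi(w)}$. Since $\e_0\tilde p\ge1$,
\[
\e_\omega[\log p_\omega-\chi(w)]\le\e_0\big[p_\omega\log(p_\omega/\tilde p)-p_\omega+\tilde p\big].
\]
On $\{|w|\le1/2\}$ the integrand is at most $(p_\omega-\tilde p)^2/\tilde p\le2(p_\omega-1-w)^2$. Elsewhere it is at most $p_\omega^2+2p_\omega|w|+1+|w|$, whose $L^2$ norm is bounded. From~\eqref{eq:rare} and~\eqref{eq:approx} we obtain
\begin{equation}\label{eq:one}
\e_\omega[\log p_\omega-\chi(w(\beta_\omega))]\le C(n^{-1}+\delta^2\theta).
\end{equation}

We also need a bound on the gradient in $\beta$. The inequalities of Jensen and Hölder give $\|p_\omega Y^2|\widehat Z|^2\|_2\le CD$, and~\eqref{eq:rare} gives $\p_0(p_\omega>2)\le Cn^{-2}$. Together with~\eqref{eq:infoa}, these imply
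\begin{equation}\label{eq:grad}
\e_\omega\big[Y^2|\widehat Z|^2\big]\le2\e_0\big[Y^2|\widehat Z|^2\big]+CD/n\le CN^\ell(\theta+n^{-1}).
\end{equation}

\paragraph{A reference law for the whole sample.} Let $p_{i,\omega}$, $w_i$, $z_i$ and $\widehat Z_i$ be the above objects for subject $i$ and the rule applied to that subject. The bounds~\eqref{eq:norm}--\eqref{eq:grad} hold conditionally on $O_1,\dots,O_{i-1}$.

Set $\gamma=\delta^2/(c_0N^\ell)$ and $\hat\beta_1=0$. Let $\hat\beta_{i+1}$ be the Euclidean projection on the ball $\{|\beta|\le\delta\}$ of
\[
\hat\beta_i+\gamma\nabla_i,\qquad\text{where}\quad\nabla_i=\chi'(w_i(\hat\beta_i))\,Y_i\widehat Z_i.
\]
The vector $\hat\beta_i$ is a function of $O_1,\dots,O_{i-1}$. This function does not involve $\omega$, because the $F_d$ are common to all of $\Omega$. Since the projection is a contraction,
\[
|\hat\beta_{i+1}-\beta_\omega|^2\le|\hat\beta_i-\beta_\omega|^2-2\gamma\langle\nabla_i,\beta_\omega-\hat\beta_i\rangle+\gamma^2|\nabla_i|^2.
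\]
The map $\beta\mapsto\chi(w_i(\beta))$ is concave, with gradient $\nabla_i$ at $\hat\beta_i$. Summing over $i$ gives the regret bound of \citet{Zin}:
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\big[\chi(w_i(\beta_\omega))-\chi(w_i(\hat\beta_i))\big]\le\frac{\delta^2}{2\gamma}+2\gamma\sum_{i=1}^nY_i^2|\widehat Z_i|^2.
\end{equation}

Let $\mathbb Q$ be the probability law with density $\prod_ie^{\chi(w_i(\hat\beta_i))}/z_i(\hat\beta_i)$ with respect to the law of the sample under $m=0$. The density of $\mathbb P_\omega$ is $\prod_ip_{i,\omega}$. We combine~\eqref{eq:norm}--\eqref{eq:regret} and use $n\delta^2\theta\le c_0^2N^\ell$, which follows from~\eqref{eq:calib}. For every $\omega\in\Omega$ this gives
\[
\mathrm{KL}(\mathbb P_\omega,\mathbb Q)\le C(1+n\delta^2\theta)+\frac{c_0N^\ell}2+\frac{C\delta^2(n\theta+1)}{c_0}\le C+Cc_0N^\ell.
\]

\paragraph{Conclusion.} Since $N^\ell=(2\ell)^\ell D$, we can fix $c_0$ so that the last bound is at most $C+D/50$. Fano's inequality with an arbitrary reference law \citep[see][]{YB} states that every test $\hat\omega$ satisfies
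\[
\max_{\omega\in\Omega}\mathbb P_\omega(\hat\omega\ne\omega)\ge1-\frac{\max_\omega\mathrm{KL}(\mathbb P_\omega,\mathbb Q)+\log2}{\log\#\Omega}.
\]
For large $n$ the right side is at least $3/4$. The maximal probability of error under the untruncated $m_\omega$ is then at least $1/2$.

Given an estimator $\tilde m$, let $\hat\omega$ minimize the distance from $\tilde m$ to $m_\omega$ in $L^2$ of the Wiener measure. The $m_\omega$ are $\delta$-separated, so on $\{\hat\omega\ne\omega\}$ the distance from $\tilde m$ to $m_\omega$ is at least $\delta/2$. Hence $\max_\omega R_2(\tilde m,m_\omega)\ge\delta/\sqrt8\ge ch_\ell^{s_\ell}$.

\subsection{Proof of Corollary~\ref{cor}}

From~\eqref{eq:theta} and $1/3\le\lambda\le1/h$ we get $\theta_{\ell+1}\le3\theta_\ell$ for $\ell<L$. Hence $h_\ell\le Ch_L$, and the risk is of order $h_L^{s_0}$. Parts~1, 2 and~3 follow by solving~\eqref{eq:balance} with, respectively, $\lambda=1/h$, $\lambda\asymp\log n$ on the range~\eqref{eq:range}, and $1/3\le\lambda\le1$.

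For part~4 put $h_*=n^{-1/(2s_0+L)}$, so that $(h_L/h_*)^{2s_0+L}=1/\theta_L(h_L)$. The monotonicity properties of $\theta_L$ give
\[
(h_*/h_L)^{2L}\theta_L(h_L)\le\theta_L(h_*)\le\theta_L(h_L).
\]
Thus $h_L=O(h_*)$ if and only if $\theta_L(h_*)$ stays bounded away from $0$. By~\eqref{eq:theta}, this happens if and only if $kh_*^2\lambda(h_*)$ stays bounded away from $0$. For $\lambda^\seq$ this is the stated condition. The condition also implies $\lambda^\seq(h_*)=O(k)$, in which case $\lambda^\unif(h_*)$ and $\lambda^\seq(h_*)$ are of the same order. Since $\lambda^\unif\le\lambda^\seq$ always, the uniform case follows.

\subsection{Proof of Lemma~\ref{lem:subs}}

Write $e=e_x$. We have $\|e\|^2\le C/h$, $\|e'\|^2\le C/h^3$ and $\int e'=0$. Integration by parts gives, for every $t'\in[0,1]$,
\[
I_1(e)=-\int_0^1e'(t)W(t)\,\D t=-\int_0^1e'(t)\big(W(t)-W(t')\big)\,\D t.
\]
A close pair has density $1/(2h)$ on $E_x\times E_x$, and $\int\pi=1$. The three substitutes are therefore conditionally unbiased.

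With one reading, $\e U^2\le2\|e'\|^2$. With close pairs, the summands are independent given $W$, and $\e[(X-X')^2\mid T,T']\le h+2\tau^2$ on $E_x\times E_x$. So
\[
\e U^2\le\|e\|^2+2\nu^{-1}(h+2\tau^2)\|e'\|^2,
\]
which is the claimed bound.

With uniform times and given $W$, the variable $-U$ is a two-sample $U$-statistic with kernel $F=e'(T)\pi(T')(X-X')$. Expanding the square gives
\[
\e U^2\le\|e\|^2+\nu^{-1}\|\e(F\mid W,T,\xi)\|_2^2+\nu^{-1}\|\e(F\mid W,T',\xi')\|_2^2+\nu^{-2}\|F\|_2^2.
\]
For $T\in E_x$ we have $\e[(X-X')^2\mid T,T']\le2(|T'-x|+\bar h)$. We use this for the first and third terms below, together with Jensen's inequality with respect to $\pi$ for the first. For the second we use $\e(F\mid W,T',\xi')=-\pi(T')I_1(e)$. The result is
\[
\|\e(F\mid W,T,\xi)\|_2^2\le\frac{4\varrho\|e'\|^2}z,\qquad
\|\e(F\mid W,T',\xi')\|_2^2\le\frac{\|e\|^2}{\bar hz},\qquad
\|F\|_2^2\le\frac{2\|e'\|^2}z.
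\]
Since $1/\bar h\le4\varrho/h^2$ and $1/k\le4\varrho$, we get $h\,\e U^2\le C(1+\varrho/(kh^2z))$.

At least one of $[x-\varrho,x]$ and $[x,x+\varrho]$ lies in $[0,1]$, so $z\ge\log(1+\varrho/\bar h)$. With $y=1/(k\bar h)$ this gives
\[
\frac z\varrho\ge\frac{4ky}{1+y}\log\Big(1+\frac{1+y}4\Big)\ge ck\log(1+y)=c\lambda^\unif(h).
\]
The second inequality is checked separately for $y\le1$ and $y\ge1$.

\subsection{Proof of Lemma~\ref{lem:Q}}

\paragraph{Proof of (i).} Under $\p_0$, the pair $(\Xi,Y)$ is independent of $(W,\xi)$. Each time is determined by what precedes it. By induction on $u$, the conditional law of $W$ after $u$ readings is therefore given by the same Gaussian formulas as for deterministic times.

Let $\zeta_u$ be the reading $X_u$, centered and standardized conditionally on the past, with $\zeta_u=0$ if its conditional variance vanishes. Given the past, $\zeta_u$ is standard normal or zero. Let $\kappa_u\in\R^N$ be the conditional covariance of $Z$ and $\zeta_u$. Then $\mu=\sum_u\kappa_u\zeta_u$ and $Q=\sum_u\kappa_u\kappa_u^\top$, and the bound on $\mu_j$ is the Cauchy--Schwarz inequality.

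For $t\in\R^N$ we have
\[
\e_0\big(e^{\langle t,Z\rangle-|t|^2/2}\mid O\big)=e^{\langle t,\mu\rangle-\langle t,Qt\rangle/2}.
\]
Differentiating at $t=0$ expresses $\e_0(\mathbf H_\alpha\mid O)$ as a bounded combination of products of factors $\mu_j$ and $Q_{jj'}$. In each product the index $j$ appears $\alpha_j$ times. We conclude with $|Q_{jj'}|\le(Q_{jj}Q_{j'j'})^{1/2}$ and $Q_{jj}\le1$.

\paragraph{Proof of (ii).} We may fix the times. Independent noise only removes information, so $Q\preceq Q^0\preceq\mathrm{Id}$ in the order of symmetric matrices. By the independence of Brownian increments,
\begin{equation}\label{eq:Q0}
Q^0=\sum_{t<t'}\frac{(\Psi(t')-\Psi(t))(\Psi(t')-\Psi(t))^\top}{t'-t},
\end{equation}
where $\Psi=(\Psi_j)_j$ and $t<t'$ run over the consecutive points of $\{0,T_1,\dots,T_k\}$.

Let $k_j$ be the number of readings in $A_j$. If $k_j=0$, then $Q_{jj}=0$ by~\eqref{eq:Q0}. The covariance matrix of the readings dominates $\tau^2\mathrm{Id}$, so
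\[
\tau^2Q_{jj}\le\sum_u\Psi_j(T_u)^2\le k_jh.
\]
If $k_j=1$ and $T_u\in A_j$, then~\eqref{eq:Q0} gives $g_uQ_{jj}\le2h$, and so $(g_u+h+\tau^2)Q_{jj}\le4h$. If $k_j\ge2$, then $g_u\le h$ for every $T_u\in A_j$, and $(2h+\tau^2)Q_{jj}\le2k_jh$. The claim follows in each case.

\paragraph{Proof of (iii).} Represent the part of $G$ of degree $d$ by the symmetric tensor $\mathbf c_d\in(\R^N)^{\otimes d}$ whose entry at any tuple with multiplicities $\alpha$ is $c_\alpha(\alpha!/d!)^{1/2}$. Conditioning on a Gaussian subspace acts on the $d$th chaos as the $d$th tensor power of the orthogonal projection \citep[Chapter~4]{Jan}. Hence
\[
\|\e_0(G\mid O)\|_2^2=\sum_d\langle\mathbf c_d,Q^{\otimes d}\mathbf c_d\rangle.
\]
For $G=Z_S$ this is the permanent of $(Q_{jj'})_{j,j'\in S}$, which gives the first bound. Each vector in~\eqref{eq:Q0} has at most two nonzero coordinates, so $Q\preceq Q^0\preceq2\operatorname{diag}(Q^0_{jj})$. Tensor powers preserve the order of positive semidefinite matrices, which gives the second bound.

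\subsection{Proof of Lemma~\ref{lem:info}}

Under $\p_0$, fixing the value of $Y$ turns any rule into one that ignores $Y$. It is therefore enough to prove the unconditional bounds for such rules.

\subsubsection{A geometric bound}

Let $S=\{j_1<\dots<j_r\}$ with $1\le r\le R$. Put $v_{r+1}=N$ and $y_i=N/\min(v_i,v_{i+1})\ge1$. The maximum of two numbers in $[1,\infty)$ is at most their product. Hence
\begin{equation}\label{eq:y}
\prod_{i=1}^ry_i\le\frac{N^{2r}}{V(S)^2},\qquad
\prod_{i=1}^r\Big(1+\frac{y_i}k\Big)\le2\prod_{i=1}^r\Big(1+\frac N{kv_i}\Big)^2.
\end{equation}
By Lemma~\ref{lem:Q}(ii),
\begin{equation}\label{eq:assign}
\prod_{j\in S}Q_{jj}\le(4h)^r\sum_{u_1,\dots,u_r\text{ distinct}}\ \prod_{i=1}^r\frac{\1_{\{T_{u_i}\in A_{j_i}\}}}{g_{u_i}+h+\tau^2}.
\end{equation}
Consider a nonzero term of this sum. Write $x_i=T_{u_i}$ and call the other $k-r$ times \emph{free}. Let $b_i$ be the distance from $x_i$ to $\{0\}\cup\{x_{i'}:i'\ne i\}$, and let $B_i$ be the open interval of length $b_i$ centered at $x_i$. The $B_i$ are disjoint, and $b_i+h\ge h\min(v_i,v_{i+1})=1/y_i$. If $B_i$ contains no free time, then $g_{u_i}\ge b_i/2$ and the $i$th factor in~\eqref{eq:assign} is at most $2y_i$.

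\subsubsection{Arbitrary rules with $k<2\ell$}

Put $\lambda=\lambda^\seq(h)\ge1/2$. At most $k-r$ of the $B_i$ contain a free time, and the corresponding factors are at most $\lambda$. By~\eqref{eq:y} and~\eqref{eq:assign}, for all times and all $r\ge\ell$,
\[
h^r\prod_{j\in S}Q_{jj}\le\frac{C\lambda^{k-\ell}}{V(S)^2}=C\theta\,\Big(\frac{N^\ell}{V(S)}\Big)^2.
\]
The right side is at most $C\theta$ if $S\in\cS$, and at most $CN^{2\eta}\theta$ if $V(S)\ge N^{\ell-\eta}$. For each record, the left side is nonzero for at most $2^k\le C$ sets $S$. Lemma~\ref{lem:Q}(i) now gives
\[
\sum_{S\in\cS}\e_0(Z_S\mid O)^2\le C(1+|\zeta|)^{2\ell}N^\ell\theta,\qquad
\e_0(G\mid O)^2\le C(1+|\zeta|)^{2R}N^{2\eta}\theta.
\]
The moments of $|\zeta|$ are bounded because $k<2\ell$. Both claims follow.

\subsubsection{Arbitrary rules with $k\ge2\ell$}

Put $\rho=h/(h+\tau^2)$, so that $\theta=\min(1,kh\rho)^\ell$. If $kh\rho\ge1$, both claims follow from Jensen's inequality. Assume that $kh\rho<1$.

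The process $W^\perp=W-\sum_jZ_j\Psi_j$ is independent of $Z$. Let $\cG_u$ be generated by $\Xi$, $Y$, $W^\perp$ and $X_1,\dots,X_u$. By Jensen's inequality we may condition on $\cG_k$ instead of $O$.

Let $j(u)$ be the smallest index of a cell whose closure contains $T_u$. It is $\cG_{u-1}$-measurable, and reading $u$ reveals exactly $\Psi_{j(u)}(T_u)Z_{j(u)}+\tau\xi_u$. Given $\cG_u$, the $Z_j$ are therefore independent Gaussian variables, say with means $\mu_{j,u}$ and variances $\sigma_{j,u}^2\le1$. Step $u$ changes only the coordinate $j=j(u)$, according to
\[
\mu_{j,u}=\mu_{j,u-1}+\sqrt{\rho_u}\,\zeta_u',\qquad\sigma^2_{j,u}=\sigma^2_{j,u-1}-\rho_u.
\]
Here $\zeta_u'$ is standard normal given $\cG_{u-1}$ when $\rho_u>0$, and is zero otherwise. With the convention $0/0=0$,
\[
\rho_u=\frac{\sigma_{j,u-1}^4\Psi_j(T_u)^2}{\sigma_{j,u-1}^2\Psi_j(T_u)^2+\tau^2}\le\rho.
\]

\paragraph{Proof of~\eqref{eq:infoa}.} Let $\Sigma_{r,u}=\sum_{\#S=r}\prod_{j\in S}\mu_{j,u}^2$. We have $\Sigma_{0,u}=1$, and for $r\ge1$ we have $\Sigma_{r,0}=0$ and
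\[
\e_0(\Sigma_{r,u}-\Sigma_{r,u-1}\mid\cG_{u-1})\le\rho\,\Sigma_{r-1,u-1}.
\]
By induction on $r$, $\e_0\Sigma_{r,u}\le(u\rho)^r$. Since $\e_0(Z_S\mid\cG_k)=\prod_{j\in S}\mu_{j,k}$, the sum in~\eqref{eq:infoa} is at most $(k\rho)^\ell=N^\ell\theta$.

\paragraph{Proof of~\eqref{eq:infob}.} Let $\mathcal F_r$ be the set of flat polynomials in which every support has at least $r$ elements. We show by induction on $r\le\ell$ that, for all $q\ge2$ and $\kappa>0$,
\begin{equation}\label{eq:induct}
\sup_{G\in\mathcal F_r}\ \max_{0\le u\le k}\|\e_0(G\mid\cG_u)\|_q\le C_{q,\kappa}N^\kappa(kh\rho)^{r/2}.
\end{equation}
The case $r=\ell$, $q=2$, $\kappa=\eta$ implies~\eqref{eq:infob}. For $r=0$, \eqref{eq:induct} follows from Jensen's inequality and~\eqref{eq:hyper}.

Let $r\ge1$ and $G\in\mathcal F_r$. For each $j$ write $G=\sum_{d=0}^RG_{j,d}\,H_d(Z_j)/\sqrt{d!}$, where $G_{j,d}$ does not involve $Z_j$. For $d\ge1$ we have $h^{-1/2}G_{j,d}\in\mathcal F_{r-1}$. Given $\cG_u$, the two factors of each term are independent. Also, $\e_0(H_d(Z_j)\mid\cG_u)$ is a fixed polynomial of degree $d$ in $(\mu_{j,u},\sigma_{j,u}^2)$.

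Let $\Gamma_u=\e_0(G\mid\cG_u)-\e_0(G\mid\cG_{u-1})$. On $\{j(u)=j\}$, step $u$ leaves the conditional mean of each $G_{j,d}$ unchanged. Therefore
\[
|\Gamma_u|\le C\sqrt\rho\,\max_{1\le j\le N}\ \sum_{d=1}^R\big(1+|\zeta_u'|+|\mu_{j,u-1}|\big)^R\,\big|\e_0(G_{j,d}\mid\cG_{u-1})\big|.
\]
Take $q'=\max(q,2/\kappa)$. The $L^q$ norm of a maximum of $N$ variables is at most $N^{1/q'}$ times the largest of their $L^{q'}$ norms. The absolute moments of $\mu_{j,u-1}$ are bounded by those of $Z_j$. The Cauchy--Schwarz inequality and the induction hypothesis with parameters $(2q',\kappa/2)$ give
\[
\|\Gamma_u\|_q\le CN^\kappa\sqrt{h\rho}\,(kh\rho)^{(r-1)/2}.
\]
The martingale $\e_0(G\mid\cG_u)$ starts at $\e_0G=0$. The square function inequality of \citet{Bur}, in the form $\|\sum_u\Gamma_u\|_q^2\le C_q\sum_u\|\Gamma_u\|_q^2$, then yields~\eqref{eq:induct}.

\subsubsection{Uniform times}

Put $\lambda=\lambda^\unif(h)$. If $k(h+\tau^2)>1$, then $\lambda\ge\lambda^\seq(h)\log2$ and the two previous cases suffice. Assume that $k(h+\tau^2)\le1$. Then $kh\le1$, $\lambda\ge k\log2$ and $\theta\ge c(kh)^{2\ell}$.

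In a term of~\eqref{eq:assign}, condition on $x_1,\dots,x_r$. Either $g_{u_i}\ge b_i/2$, or $g_{u_i}\ge1/k$, or the nearest time to $x_i$ is a free time in $B_i$ at distance less than $1/k$. So the $i$th factor is at most
\[
2y_i+k+\sum_{u\text{ free}}\frac{\1_{\{T_u\in B_i,\ |T_u-x_i|\le1/k\}}}{|T_u-x_i|+h+\tau^2}.
\]
Each summand has conditional expectation at most $2\lambda/k$. Expand the product over $i$. Since the $B_i$ are disjoint, a nonzero term involves distinct free times, and these are independent. It follows that
\begin{equation}\label{eq:unif}
\e_0\prod_{j\in S}Q_{jj}\le(4kh^2)^r\sum_{\substack{I\subset\{1,\dots,r\}\\\#I\le k-r}}(2\lambda)^{\#I}\prod_{i\notin I}(2y_i+k).
\end{equation}

\paragraph{Proof of~\eqref{eq:infoa}.} For $S\in\cS$ we have $r=\ell$ and $y_i\le2\ell$. The right side of~\eqref{eq:unif} is then at most $Ch^{2\ell}\lambda^{k-\ell}$ if $k<2\ell$, and at most $C(kh^2\lambda)^\ell$ otherwise. The left side is also at most $1$, hence at most $C\theta$. We apply Lemma~\ref{lem:Q}(iii) conditionally on the times and sum over $\cS$.

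\paragraph{Proof of~\eqref{eq:infob}.} We use~\eqref{eq:unif} with $\tau=0$, for which $\lambda\le k\log(1+N)$. Together with~\eqref{eq:y}, it gives
\[
\e_0\prod_{j\in S}Q^0_{jj}\le C(\log N)^R\prod_{i=1}^r\Big(kh+\frac1{v_i}\Big)^2.
\]
Write $kh=N^{-t}$ with $t\in[0,1]$. For $1\le v\le N$, both $kh$ and $1/v$ are at most $v^{-t}$. If $V(S)\ge N^{\ell-\eta}$, we thus have
\[
\e_0\prod_{j\in S}Q^0_{jj}\le C(\log N)^RV(S)^{-2t}\le CN^{3\eta}(kh)^{2\ell}\le CN^{3\eta}\theta.
\]
We conclude with Lemma~\ref{lem:Q}(iii), using $Q^0_{jj}\le1$ and $\sum_\alpha c_\alpha^2\le C$.

\subsection{Proof of Lemma~\ref{lem:pack}}

For $2\le d\le J$ write $\Pi_\omega^d=\sum_{|\alpha|\le R}c_{d,\alpha}(\omega)\mathbf H_\alpha$. Since $\|\Pi_\omega\|_2=1$, inequality~\eqref{eq:hyper} gives $\sum_\alpha c_{d,\alpha}(\omega)^2\le C$ for all $\omega$.

\paragraph{Most signs give flat powers.} Let $\omega$ be uniformly distributed. The coefficient $c_{d,\alpha}$ vanishes unless $S(\alpha)\subset\bigcup_b\cJ_b$. Its law is unchanged when the indices of $\alpha$ are permuted within each $\cJ_b$. For large $N$, the orbit of $\alpha$ under these permutations has at least
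\[
\prod_{b=1}^\ell\binom{N_0}{\#(S(\alpha)\cap\cJ_b)}\ge cN^{\#S(\alpha)}
\]
elements. Hence $\e c_{d,\alpha}^2\le Ch^{\#S(\alpha)}$.

Each $c_{d,\alpha}$ is a polynomial of degree at most $J$ in $\omega$. By~\eqref{eq:hyper} for signs and Markov's inequality, for every $q\ge2$,
\[
\p\big(c_{d,\alpha}^2>N^{2\eta}h^{\#S(\alpha)}\big)\le C_qN^{-q\eta}.
\]
There are at most $J(N+1)^R$ pairs $(d,\alpha)$. We take $q>R/\eta$ and apply a union bound. For large $N$, at least $2^{D-1}$ sign vectors are such that all the polynomials $N^{-\eta}\Pi_\omega^d$ are flat. For these vectors, define $G_{d,\omega}$ by keeping the terms of $N^{-\eta}\Pi_\omega^d$ with $V(S(\alpha))\ge N^{\ell-\eta}$. It is flat and spread.

\paragraph{Matching the remaining terms.} A set $S$ of size $r$ is determined by $(v_1,\dots,v_r)$. The number of such sets with $V(S)<N^{\ell-\eta}$ is at most
\[
\sum_{1\le v_1,\dots,v_r\le N}\frac{N^{\ell-\eta}}{v_1\cdots v_r}\le N^{\ell-\eta}(1+\log N)^r.
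\]
So at most $CN^{\ell-\eta}(\log N)^R$ coefficients $c_{d,\alpha}(\omega)$ remain, and each lies in $[-C,C]$. Round them to the nearest multiple of $N^{-A}(N+1)^{-R}$. The logarithm of the number of possible rounded arrays is at most $CN^{\ell-\eta}(\log N)^{R+1}=o(D)$. One array is therefore shared by at least $2^De^{-o(D)}$ of the sign vectors selected above. Let $F_2,\dots,F_J$ be the polynomials with these rounded coefficients. Then $\|F_d\|_2\le C$, and (ii) holds for all these vectors.

\paragraph{Separation.} By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ sign vectors. A greedy choice among the vectors just retained gives a set $\Omega$ whose elements differ pairwise in more than $D/4$ coordinates, with
\[
\log\#\Omega\ge D/8-o(D)\ge D/10
\]
for large $N$. For distinct $\omega,\omega'\in\Omega$ we have $\|\Pi_\omega-\Pi_{\omega'}\|_2^2=4D^{-1}\#\{S:\omega_S\ne\omega_S'\}\ge1$. This proves (i).

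\end{document}
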